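# A maximum principle across codimension-one glancing junctions for irregular subanalytic mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We consider optimal control problems with a mixed constraint $R(x,u,t)\in C$, where $C$ is closed, the constraint and the dynamics are subanalytic, and the feasible controls are bounded. The regularity conditions of [1] are not assumed. We construct a stratification of the $(x,t)$-space and prove a non-degenerate maximum principle, with the maximum taken over the controls tangent to the current stratum. It holds for every optimal arc whose junctions between strata either change the dimension by one or satisfy a controllability condition. Junctions of the first kind need no transversality. The admissible speeds of approach may tend to zero, the junction times may be uncountable, and the adjoint function may be non-integrable, while its tangential part remains Lipschitz. In particular, the principle holds for all optimal arcs avoiding a fixed set of codimension at least two. For calm problems it holds through arbitrary junctions. A semi-algebraic example shows that, without calmness or controllability, it can fail in codimension two for every subanalytic subdivision of the irregular set.*

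**Key words:** *Optimal Control, Irregular Mixed Constraints, Maximum Principle, Lipschitz Stratification*

## 1. Problem statement and basic definitions

We study the problem

$$
\begin{cases}\varphi(x(t_1),x(t_2))+\displaystyle\int_{t_1}^{t_2}f_0(x,u,t)\,dt\to\min,\\ \dot x=f(x,u,t),\quad t\in T=[t_1,t_2],\\ R(x,u,t)\in C,\\ (x(t_1),x(t_2))\in K,\end{cases}\tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, measurable controls, and closed sets $C,K$. Put

$$z=(x,t),\qquad N=n+1,\qquad F=(f,1),\qquad U(z)=\{u:R(x,u,t)\in C\}.$$

The limiting normal cone to a set $A$ is denoted by $N_A$.

In [1], a point $u\in U(z)$ is called regular if $N_C(R)\cap\ker R_u^*=\{0\}$ there. We call the *state* $z$ regular if all $u\in U(z)$ are regular. The maximum principles of [1, 2] require regularity along the optimal arc, or at least along the optimal process. Near an irregular state the map $U$ may be merely Hölder continuous, may jump, or may become empty. Our aim is a maximum principle for arcs that pass through such states.

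Call a set *tame* if it is bounded and subanalytic. Fix an open ball $\Omega_0\subset\mathbb R^n$ and let $\Omega=\Omega_0\times(t_1-1,t_2+1)$.

**Main hypothesis.** The maps $\varphi,f_0,f,R$ are continuously differentiable, and the set $\{(z,u,f(z,u)):z\in\Omega,\ u\in U(z)\}$ is tame.

This holds, for example, if $f,R$ are analytic, $C$ is semi-algebraic, and $U$ is bounded over $\Omega$. Throughout, $(x^*,u^*)$ is a strong local minimizer with $x^*(T)\subset\Omega_0$, and $z^*(t)=(x^*(t),t)$.

**Definition 1.** A *stratification* is a chain $\Omega=X^N\supset\dots\supset X^0\supset X^{-1}=\emptyset$ of tame sets, closed in $\Omega$, such that each $S^d=X^d\setminus X^{d-1}$ is empty or an analytic submanifold of pure dimension $d$.

For $z\in S^d$, let $E_z$ be the tangent space to $S^d$ and $P_z$ the orthogonal projection onto it. Set

$$V(z)=\{u\in U(z):F(z,u)\in E_z\},\qquad \Gamma^d=\{(z,u):z\in S^d,\ u\in V(z)\},$$

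$$\rho(z)=\min\{1,\operatorname{dist}(z,X^{d-1})\}.$$

The set $\Gamma^d$ is closed in $S^d\times\mathbb R^m$. An absolutely continuous curve is tangent to its current stratum almost everywhere, so $u^*(t)\in V(z^*(t))$ for a.a. $t$.

On $S^{d+1}$, near a point of $S^d$, the function $\rho$ is the distance to the manifold $S^d$. There we write $\nabla\rho$ for the ambient gradient of this distance and define the *normal speed*

$$g(z,u)=\langle\nabla\rho(z),F(z,u)\rangle .$$

**Definition 2.** A *frame* at $z_0\in S^d$ consists of Lipschitz vector fields $\xi_1,\dots,\xi_d$ on a neighbourhood $O\subset\Omega\setminus X^{d-1}$ of $z_0$, and a number $L$, with the following properties.

- (a) On $S^d\cap O$ the fields are the coordinate fields of an analytic coordinate system.
- (b) Their local flows preserve every $S^j$.
- (c) On $S^{d+1}\cap O$ one has $\langle\nabla\rho,\xi_i\rangle=0$ and $|P_z\nabla\rho|\ge1/2$.
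- (d) Let $\tilde z$ be obtained from $z$ by following some $\xi_i$ for time $\sigma$ inside $O$. For each $u\in V(z)$ there is $\tilde u\in V(\tilde z)$ with $|\tilde u-u|\le L|\sigma|$. If $z\in S^{d+1}$, it can be chosen so that also $g(\tilde z,\tilde u)=e^{\vartheta}g(z,u)$ with $|\vartheta|\le L|\sigma|$.

A stratification is *adapted* if every point has a frame.

By (a) and (d), the map $V$ is locally Lipschitz on each stratum. The last requirement in (d) bounds the *relative* change of the normal speed, however small that speed is. This is what allows us to treat glancing junctions, at which the normal speed tends to zero.

Define $d(t)$ by $z^*(t)\in S^{d(t)}$, and put $T_d=\{t:d(t)=d\}$ and $P(t)=P_{z^*(t)}$. A *junction time* is a time near which $d(\cdot)$ is not constant. Since $d(\cdot)$ is lower semicontinuous, the junction times form a closed nowhere dense set.

**Definition 3.** A time $s$ is *simple* if $d(t)\le d(s)+1$ for all $t$ near $s$. It is *controllable* if there is $c>0$ such that

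$$|\zeta|\le c\Big(|P(s)\zeta|+\max_{u\in V(z)}\langle\zeta,F(z,u)\rangle_+\Big)\qquad\forall\,\zeta\in E_z\tag{2}$$

for all $t$ near $s$ and all $z\in S^{d(t)}$ near $z^*(s)$ with $V(z)\ne\emptyset$.

For an adapted stratification both properties are open in $s$. For controllability this follows from $|P(s)\zeta|\le c|P(s')\zeta|+c|s-s'||\zeta|$, which holds because a frame at $z^*(s)$ is tangent to the stratum of $z^*(s')$. Non-junction times have both properties.

Let $K_*$ be the set of pairs $((x_1,t_1),(x_2,t_2))\in S^{d(t_1)}\times S^{d(t_2)}$ with $(x_1,x_2)\in K$. We shall use triples $\omega=(z,v,u)$, where $z\in W^{1,2}(T;\Omega)$, the function $v\in L^2(T)$ is positive, and $u$ is measurable with $u\in U(z)$ a.e. For such a triple put

$$p=(z(t_1),z(t_2)),\qquad w=\dot z-vF(z,u),\qquad I(\omega)=\varphi(p)+\int_Tvf_0(z,u)\,d\tau .$$

Here $\varphi$ is regarded as a function of $p$. The minimizer corresponds to $\omega^*=(z^*,1,u^*)$.

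**Definition 4.** The problem is *calm* if, for some $M$,

$$I(\omega)+M\big(\|w\|_{L^1}+\operatorname{dist}(p,K_*)\big)\ge I(\omega^*)$$

for all triples with $z$ uniformly close to $z^*$.

## 2. Main results

**Theorem 1.** *Under the main hypothesis there is an adapted stratification, depending only on $f,R,C,\Omega$, such that $S^N$ contains all regular states. If $f,R$ do not depend on $t$, the sets $X^d$ can be chosen to be cylinders in the $t$-direction.*

Fix any adapted stratification. The Hamilton–Pontryagin function is

$$H(z,u,\Psi,\lambda)=\langle\Psi,F(z,u)\rangle-\lambda f_0(z,u).$$

In the notation of [1], $\Psi=(\psi,-h)$. Omitted arguments take their values along the extremal.

**Theorem 2 (Non-degenerate maximum principle).** *Suppose that every junction time of $z^*$ is simple or controllable. Then there exist $\lambda\ge0$ and a function $\Psi(t)\in E_{z^*(t)}$, $t\in T$, whose restriction to each $T_d$ is locally Lipschitz, such that*

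$$P(t)\big(\dot\Psi(t)+H_z(t)\big)\in\operatorname{conv}\big\{q\in E_{z^*(t)}:(q,H_u(t))\in N_{\Gamma^d}(z^*(t),u^*(t))\big\}\quad\text{for a.a. }t\in T_d,\tag{3}$$

$$(\Psi(t_1),-\Psi(t_2))\in\lambda\varphi_p(p^*)+N_{K_*}(p^*),\tag{4}$$

$$\max_{u\in V(z^*(t))}H(u,t)=H(t)=0\quad\text{for a.a. }t,\tag{5}$$

$$\lambda+|\Psi(t)|>0\quad\forall\,t\in T.\tag{6}$$

*In (3), $\dot\Psi$ is the derivative of the restriction to $T_d$. At every simple time $s$,*

$$P(s)\big(\Psi^\parallel(t)-\Psi(s)\big)=O(|t-s|),\tag{7}$$

*where $\Psi^\parallel(t)=\Psi(t)$ if $d(t)=d(s)$, and otherwise $\Psi^\parallel(t)$ is the projection of $\Psi(t)$ onto $E_{z^*(t)}\cap(\nabla\rho)^\perp$. Near every controllable time $s$, the function $\Psi$ is bounded and*

$$P(s)\big(\Psi(t)-\Psi(s)\big)=O(|t-s|).\tag{8}$$

**Note 1.** Suppose $t\in T_N$ and $u^*(t)$ is regular. By the chain rule for normal cones [3, Theorem 6.14], (3) gives $\eta(t)\in\operatorname{conv}N_C(R(t))$ with $\dot\Psi=-H_z+\eta R_z$ and $H_u=\eta R_u$. Also $V=U$ on $S^N$. So, for arcs through regular states and the stratification of Theorem 1, these are the conditions of [1].

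**Corollary.** *For the stratification of Theorem 1, the conclusions of Theorem 2 hold in each of the following cases.*

1. *The curve $z^*$ avoids the set $X^{N-2}$, which has codimension at least two.*
2. *The maps $f,R$ are autonomous, and either $n=1$, or $n=2$ and $x^*$ avoids a certain finite set determined by the data.*
3. *The maps $f,R$ are autonomous, and $f(x,U(x))$ contains a fixed ball about the origin whenever $U(x)\neq\emptyset$.*

*Proof.* In case 1 all times are simple. Case 2 follows because $X^{N-2}$ is a cylinder. In case 3 let $a$ be the radius of the ball and write $\zeta=(\zeta_x,\zeta_t)$. Since the strata are cylinders, the maximum in (2) is at least $a|\zeta_x|-|\zeta_t|$, and $|\zeta_t|\le|P(s)\zeta|$. ∎

**Example.** Maximize $y(3)$ subject to

$$\dot x=u_1,\quad\dot y=u_2,\quad u_1^2\le x,\quad xu_2=0,\quad|u_2|\le1,\quad x(\pm3)=1,\quad y(-3)=0 .$$

The stratification $X^2=\{x=0\}$, $X^1=\emptyset$ is adapted. The optimal arc $x^*(t)=(|t|-1)_+^2/4$ has glancing junctions at $t=\pm1$, which are simple but not controllable. Theorem 2 holds with $\lambda=\psi_y=h=1$ and $\psi_x=1/\dot x^*$ for $|t|>1$. This adjoint function is not integrable, and so is not of bounded variation.

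For calm problems no condition on the junctions is needed.

**Theorem 3.** *Suppose that the problem is calm. Then there is a bounded function $\Psi(t)\in E_{z^*(t)}$, locally Lipschitz on each $T_d$, such that (3)–(5) hold with $\lambda=1$ and (8) holds at every $s\in T$.*

In the absence of calmness and controllability, codimension one is the exact limit of the junction law.

**Theorem 4.** *There are autonomous semi-algebraic data $f_0,f,R,C$ with $n=4$ and the following property. For every adapted stratification in which $S^N$ contains all regular states, there is a fixed-endpoint problem with a global minimizer and an isolated junction time $s$ such that:*

- *$d(t)$ drops from $N$ to $N-2$ at $s$;*
- *if $\lambda$ and $\Psi(t)\in E_{z^*(t)}$ satisfy (3) and (5), $\Psi$ is locally Lipschitz on each $T_d$, and $P(s)\Psi(t)$ is continuous at $s$, then $\lambda=0$ and $\Psi=0$ near $s$.*

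## 3. Proof of Theorem 1

We use Parusiński's theorem on Lipschitz stratifications [4], in the form of the extension property [5, Proposition 1.5].

*Let a closed Euclidean ball $Y$ and finitely many subanalytic subsets of it be given. There is a filtration of $Y$ by closed subanalytic sets $Y^j$ such that each $Y^j\setminus Y^{j-1}$ is empty or an analytic $j$-manifold, and each given set is a union of components of these manifolds (strata). Moreover, there is $c_0$ with the following property. If $Y^{j-1}\subset Y'\subset Y^j$, then every vector field on $Y'$ tangent to the strata, with norm and Lipschitz constant at most $L$, extends to a $c_0L$-Lipschitz field on $Y$ tangent to the strata.*

By uniqueness of integral curves, the flow of such a field preserves every stratum. We apply the theorem to cones over the control sets. A Lipschitz bound near the vertices of these cones controls their directions, and the directions are the controls.

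**Lemma.** *Let $X^N\supset\dots\supset X^d$ be tame and closed in $\Omega$, with $\dim X^d\le d$ and with $S^j$ as in Definition 1 for $j>d$. Then there is a tame set $X^{d-1}\subset X^d$, closed in $\Omega$ and of dimension less than $d$, such that $S^d$ is empty or an analytic $d$-manifold with a frame at each point.*

*Proof.* Choose a tame analytic $d$-manifold $\Sigma$, open in $X^d$, such that $\dim(X^d\setminus\Sigma)<d$ and the pair $(S^{d+1},\Sigma)$ satisfies Whitney's condition (b). For the moment define $\Gamma^d$ with $\Sigma$ in place of $S^d$.

Let $g(z,u)$ be the derivative of $\operatorname{dist}(\cdot,X^d)$ along $F(z,u)$ at the points $z\notin X^d$ where this distance is differentiable, and zero elsewhere. In the space of variables $(z,y)$, where $y=(a,b,b')\in\mathbb R\times\mathbb R^m\times\mathbb R$, form the tame sets

$$Z_j=\{(z,a,au,ag(z,u)):(z,u)\in\Gamma^j,\ 0<a<1\},\qquad j\ge d.$$

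Take a large ball $Y$ centred at the origin. Stratify it compatibly with all $Z_j$ and $X^j\times\{0\}$ for $j\geq d$, with $\Sigma\times\{0\}$, and with the subspaces $\{y=0\}$ and $\{b'=0\}$. Put

$$S^d=\{z\in\Sigma:(z,0)\notin Y^{d-1}\},\qquad X^{d-1}=X^d\setminus S^d.$$

*Properties (b) and (d).* Let $\Xi$ be any Lipschitz field on $Y$ tangent to the strata. Its restriction $\xi$ to $\{y=0\}$ is a field in the $z$-space satisfying (b). Since the two subspaces are invariant, integral curves of $\Xi$ satisfy

$$|\dot y|\le c|y|,\qquad|\dot b'|\le c|b'|.$$

On $Z_j$ we have $|y|\le ca$. So along an integral curve in $Z_j$ the ratios $u=b/a$ and $g=b'/a$ satisfy $|\dot u|\le c$ and $|\dot g|\le c|g|$.

Start this curve at $(z,a,au,ag(z,u))$ and let $a\downarrow0$. Its $z$-component tends to the integral curve of $\xi$ through $z$. Let $\tilde u$ be a limit point of the values of $b/a$ at time $\sigma$. The set $\Gamma^j$ is closed over $S^j$, and $g$ is continuous on $\Gamma^{d+1}$ near $S^d$. Hence $\tilde u$ satisfies (d).

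*Property (a).* Let $z_0\in S^d$. Near $(z_0,0)$ the set $Y^d$ is a $d$-manifold containing $S^d\times\{0\}$, so the two coincide there. Cut off the coordinate fields of $S^d$ outside a neighbourhood of $z_0$, extend them by zero to $Y^d$, and then extend them to fields $\Xi_i$ on $Y$. Their restrictions $\xi_i^0$ to $\{y=0\}$ satisfy (a), (b) and (d).

*Property (c).* In this paragraph $\rho$ is the distance to $S^d$ on a small neighbourhood of $z_0$, and $\pi$ is the nearest point map. Whitney's condition gives $|P_z\nabla\rho|\ge1/2$ for $z\in S^{d+1}$ near $z_0$.

For such $z$, the point $(z,0)$ lies in a $(d+1)$-dimensional stratum with tangent space $E_z\times\{0\}$, at distance $\rho(z)$ from $Y^d$. The field equal to $0$ on $Y^d$ and to $(\rho P_z\nabla\rho,0)$ at $(z,0)$ is $1$-Lipschitz. Let $\Xi^z$ be a $c_0$-Lipschitz tangent extension.

There is $\kappa>0$, independent of $z$, such that on the ball of radius $\kappa\rho(z)$ about $(z,0)$ we have $|\Xi^z|\le c\rho$, and $\langle\nabla\rho,\Xi^z\rangle\ge\rho/8$ at its points with $y=0$. Choose a family of these balls with bounded overlap whose concentric halves cover $S^{d+1}\times\{0\}$ near $(z_0,0)$. Multiply each $\Xi^z$ by a cutoff function for its ball, equal to $1$ on the half ball and with Lipschitz constant $O(1/\rho)$, and add.

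The sum $\Lambda$ is Lipschitz, tangent to the strata, and $O(\rho)$. Its restriction $\Lambda_0$ to $\{y=0\}$ satisfies $\langle\nabla\rho,\Lambda_0\rangle\ge\rho/8$ on $S^{d+1}$ near $z_0$. Put

$$\alpha_i=\frac{\langle\nabla\rho,\xi_i^0\rangle}{\max\{\langle\nabla\rho,\Lambda_0\rangle,\ \rho/8\}} .$$

The numerator equals $\langle\nabla\rho(z),\xi_i^0(z)-\xi_i^0(\pi z)\rangle$, so it is Lipschitz and $O(\rho)$. Thus $\alpha_i$ is bounded, with local Lipschitz constant $O(1/\rho)$, and $\alpha_i\Lambda$ is Lipschitz. The restrictions of the fields $\Xi_i-\alpha_i\Lambda$ to $\{y=0\}$ form a frame. ∎

Now let $S^N$ be the set of points near which $U(z)\subset U(z')+L|z-z'|\mathbb B$ for some $L$, where $\mathbb B$ is the unit ball. This set is open and tame, and the coordinate fields are frames on it. Its complement $X^{N-1}$ has dimension less than $N$, by the Lemma with $d=N$. It contains every regular state, by the Mordukhovich criterion and the compactness of $U(z)$ [3, Theorems 9.38 and 9.40]. Applying the Lemma for $d=N-1,\dots,0$ gives an adapted stratification.

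In the autonomous case, suppose that $X^N,\dots,X^d$ are cylinders. The property of being a manifold point of $X^d$ with a frame is invariant under translation in $t$. So we may replace $X^{d-1}$ by the union of the full lines $\{x\}\times(t_1-1,t_2+1)$ contained in it, and continue the induction. ∎

## 4. Proof of Theorems 2 and 3

Let $A$ be the set of times that are not controllable. It is compact and consists of simple junction times. Near $s\in A$ every junction time belongs to $T_{d(s)}$, so $d(\cdot)$ is locally constant on $A$.

We first freeze the normal motion near $A$ and construct multipliers for the restricted problem (Steps 1–8). Then we remove the restriction (Step 9). Frames are always used on sufficiently small neighbourhoods of their centres.

### Step 1. Frozen times and charts

A time near $s\in A$ is a *cut* if it is interior to $T_{d(s)}$, or if it lies in $T_{d(s)+1}$ and $\rho\circ z^*$ has a nonzero derivative there.

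Cuts accumulate at $s$ from each side within $T$. Indeed, on a one-sided neighbourhood of $s$, either the Lipschitz function $\operatorname{dist}(z^*,S^{d(s)})$ vanishes identically, or it has a nonzero derivative at some point where it is positive.

Fix a large integer $l$. Cover $A$ by the relative interiors of finitely many closed intervals of length less than $1/l$. Each is chosen around some $s\in A$, inside a neighbourhood of $s$ on which $d(\cdot)\le d(s)+1$ and $z^*$ stays in the domain of a frame at $z^*(s)$. Its ends are cuts or ends of $T$.

Call these the *frozen intervals*. Overlapping ones have the same $d(s)$. Let $W$ be the union of their intersections with the corresponding sets $T_{d(s)+1}$.

A *chart* for a curve $z$ is a frame at a point of some $S^d$, together with an interval $\Delta$ open in $T$, such that $z(\overline\Delta)$ lies in the domain of the frame and $\Delta\cap W\subset T_{d+1}$. Every $s\notin W$ has a chart for $z^*$ centred at $z^*(s)$. A slight enlargement of a frozen interval is also a chart.

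### Step 2. Penalization

Fix a small $\delta>0$. Consider triples $\omega=(z,v,u)$ with $z$ continuous and $v>0$, $u$ measurable, such that

- $\|z-z^*\|_\infty\le\delta$, and $z(\tau)\in X^{d(\tau)}$ for all $\tau$;
- $(z(\tau),u(\tau))\in\Gamma^{d(\tau)}$ a.e.;
- $\rho(z)=\rho(z^*)$ and $vg(z,u)=g(z^*,u^*)$ a.e. on $W$.

With $\chi(v)=v^2+\ln v$, define

$$D(\omega,\tilde\omega)=\|z-\tilde z\|_\infty+\int_T\Big(|u-\tilde u|+|\chi(v)-\chi(\tilde v)|+|\ln\rho(z)-\ln\rho(\tilde z)|\Big)d\tau .$$

The triples with $D(\omega,\omega^*)<\infty$ form a complete metric space. The last term keeps a limit curve off $X^{d(\tau)-1}$ for a.a. $\tau$, so the relative closedness of $\Gamma^{d(\tau)}$ applies. Convergence in $D$ implies convergence of $v$ in $L^2$.

Let $\varepsilon_k\downarrow0$ and put

$$J_k(\omega)=\Big[\big(I(\omega)-I(\omega^*)+\varepsilon_k^2\big)_+^2+\|w\|_{2}^2+\operatorname{dist}^2(p,K_*)\Big]^{1/2},$$

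with $J_k=+\infty$ if $z\notin W^{1,2}$. This functional is lower semicontinuous. It is positive, because at a zero the change of time $dt=v\,d\tau$ would give a nearby admissible process with smaller cost.

Since $J_k(\omega^*)=\varepsilon_k^2$, Ekeland's principle [6] gives a minimizer $\omega_k$ of $J_k+\varepsilon_kD(\cdot,\omega_k)$ with $D(\omega_k,\omega^*)\le\varepsilon_k$ and $J_k(\omega_k)\le\varepsilon_k^2$. Hence $z_k\to z^*$ uniformly and $(v_k,u_k,w_k)\to(1,u^*,0)$ in $L^2$. We may assume that the latter convergence also holds a.e.

Let $\bar p_k\in K_*$ be nearest to $p_k$, and set

$$(\lambda_k,\Psi_k,\nu_k)=\frac{\big((I(\omega_k)-I(\omega^*)+\varepsilon_k^2)_+,\ w_k,\ p_k-\bar p_k\big)}{J_k(\omega_k)} .$$

Then $\Psi_k\in E_{z_k}$ a.e., and

$$\lambda_k^2+\|\Psi_k\|_2^2+|\nu_k|^2=1.\tag{9}$$

For a competitor $\tilde\omega$ write $\delta I,\delta w,\delta p$ for the increments from $\omega_k$. Concavity of the square root gives

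$$0\le\lambda_k\delta I+\int_T\langle\Psi_k,\delta w\rangle d\tau+\langle\nu_k,\delta p\rangle+\varepsilon_kD(\tilde\omega,\omega_k)+c_k\big(|\delta I|^2+\|\delta w\|_2^2+|\delta p|^2\big).\tag{10}$$

### Step 3. Shifts

Take a chart for $z=z_k$, with flows $\Phi^1,\dots,\Phi^d$. Let $\Theta:T\to\mathbb R^d$ be Lipschitz, uniformly small and compactly supported in $\Delta$. Put

$$\tilde z(\tau)=\Phi^1_{\Theta_1(\tau)}\circ\dots\circ\Phi^d_{\Theta_d(\tau)}(z(\tau)).$$

Let $\hat v>0$ and $\hat u\in V(z)$ be measurable and equal to $v_k,u_k$ on $W$. Property (d) and measurable selection give $\tilde u\in V(\tilde z)$. On $T_{d+1}$ let $\tilde v=e^{-\vartheta}\hat v$, where $e^\vartheta$ is the total factor from (d), so that $\tilde vg(\tilde z,\tilde u)=\hat vg(z,\hat u)$. Elsewhere let $\tilde v=\hat v$.

By (b) and (c), the triple $(\tilde z,\tilde v,\tilde u)$ satisfies the constraints of Step 2. We call it the *shift* of $(z,\hat v,\hat u)$ by $\Theta$.

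The maps $\Phi^i_\sigma-\mathrm{id}$ have Lipschitz constant $O(|\sigma|)$, and the flows preserve the sets $X^j$. Therefore, almost everywhere,

$$\begin{gathered}\Big|\dot{\tilde z}-\dot z-\sum_i\dot\Theta_i\xi_i(z)\Big|\le c|\Theta|\big(|\dot z|+|\dot\Theta|\big),\\ |\tilde u-\hat u|+\Big|\ln\frac{\tilde v}{\hat v}\Big|+\Big|\ln\frac{\rho(\tilde z)}{\rho(z)}\Big|\le c|\Theta| .\end{gathered}\tag{11}$$

### Step 4. The approximate maximum condition

Write $H_k(u)=H(z_k(\tau),u,\Psi_k(\tau),\lambda_k)$. We claim that for a.a. $\tau\notin W$,

$$\hat vH_k(\hat u)-v_kH_k(u_k)\le\varepsilon_k\big(|\hat u-u_k|+|\chi(\hat v)-\chi(v_k)|\big)\quad\forall\,\hat v>0,\ \hat u\in V(z_k).\tag{12}$$

Suppose not. Then some measurable $(\hat v,\hat u)$ violates (12) on a set $B\subset T_d\setminus W$ of positive measure. Shrinking $B$, we may assume that $\dot z_k$, $\ln v_k$, $\ln\hat v$ are bounded on it. We may also assume that it is compactly contained in a chart for $z_k$ with $d$ fields. On $B$ write

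$$\hat vF(z_k,\hat u)-v_kF(z_k,u_k)=\sum_ia_i\xi_i(z_k).$$

For small $\sigma>0$, divide $T$ into cells of length at most $\sigma^2$. Lyapunov's theorem gives $B_\sigma\subset B$ carrying, in each cell, exactly the fraction $\sigma$ of the integrals over $B$ of three functions: $a$, the difference $\hat vf_0(z_k,\hat u)-v_kf_0(z_k,u_k)$, and the right side of (12). Then

$$\Theta(\tau)=\int_{t_1}^\tau(\mathbf 1_{B_\sigma}-\sigma\mathbf 1_B)\,a\,d\tau'$$

is $O(\sigma^2)$ and is supported in the chart.

Use $(\hat v,\hat u)$ on $B_\sigma$ and $(v_k,u_k)$ elsewhere, and shift by $\Theta$. By (11),

$$\delta w=-\sigma\mathbf 1_B\sum_i a_i\xi_i(z_k)+O(\sigma^2)\quad\text{in }L^2 .$$

Divide (10) by $\sigma$ and let $\sigma\downarrow0$. We obtain (12) integrated over $B$, a contradiction.

Taking $\hat u=u_k$ and $\hat v\to v_k$ in (12) gives $v_k|H_k(u_k)|\le\varepsilon_k(2v_k^2+1)$. Now take $\hat v=\beta_k:=(1+v_k^2+|\ln v_k|)^{1/2}$. This yields

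$$\max_{u\in V(z_k)}H_k(u)\le c\,\varepsilon_k\beta_k\quad\text{a.e. off }W,\qquad\sup_k\|\beta_k\|_2<\infty.\tag{13}$$

### Step 5. The tangential estimate

Fix a chart for $z^*$. It is a chart for $z_k$ when $k$ is large. Put $\mu_k^i=\langle\Psi_k,\xi_i(z_k)\rangle$.

Let $\theta$ be a scalar Lipschitz function compactly supported in $\Delta$. Shift $\omega_k$ by $\sigma\theta$ in the $i$-th coordinate. By (11),

$$\delta w=\sigma\dot\theta\,\xi_i(z_k)+O(|\sigma\theta|)(v_k+|w_k|)+O(\sigma^2).$$

Let $\sigma\to\pm0$ in (10), and use $v_k\to1$ and $w_k\to0$ in $L^2$. We get

$$\Big|\int_T\mu_k^i\dot\theta\,d\tau+\langle\lambda_k\varphi_p(p_k)+\nu_k,\ b_k\rangle\Big|\le c\int_T|\theta|(\lambda_k+|\Psi_k|)\,d\tau+o(1)\|\theta\|_\infty ,\tag{14}$$

where $b_k$ is the pair of endpoint values of $\theta\xi_i(z_k)$. The constant $c$ does not depend on $k$ or $l$.

*If $d(\cdot)\le d+1$ on $\Delta$, then (14) holds with $|\mu_k|$ in place of $|\Psi_k|$.* This improvement takes the place of a transversality assumption.

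To prove it, note that $|\Psi_k|\le c|\mu_k|$ on $T_d$. On $T_{d+1}$, property (c) gives

$$\Psi_k=\Psi_k^\parallel+\alpha P_z\nabla\rho(z),\qquad|\Psi_k^\parallel|\le c|\mu_k|,\qquad|\alpha|\le2|\Psi_k|,$$

where $z=z_k$. The shift preserves both $\rho(z)$ and $vg$. So it preserves $\langle\nabla\rho(z),w\rangle=\frac d{d\tau}\rho(z)-vg$, and hence

$$\langle P_z\nabla\rho(z),\delta w\rangle=\langle\nabla\rho(z),P_z\tilde w-\tilde w\rangle+\langle\nabla\rho(z)-\nabla\rho(\tilde z),\tilde w\rangle .$$

Both terms on the right are $O(|\sigma\theta|)|\tilde w|$. For the first, $\tilde w\in E_{\tilde z}$, and the inverse flow preserves $S^{d+1}$ and differs from the identity by an $O(|\sigma\theta|)$-Lipschitz map. For the second, write $\nabla\rho=(z-\pi z)/\rho$, with $\pi$ the nearest point map onto $S^d$. Along the flow, $\rho$ is constant and $z-\pi z$ moves with speed $O(\rho)$, because $\xi_i$ is Lipschitz and tangent to $S^d$.

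Thus the $\alpha$-term contributes at most $c|\sigma|\|\theta\|_\infty\|\Psi_k\|_2\|w_k\|_2+O(\sigma^2)$ to (10). This is absorbed by the $o(1)$ term in (14).

### Step 6. Passage to the limit in $k$

On $W$ we have $\langle\nabla\rho(z_k),w_k\rangle=0$ a.e. So on a frozen interval $\Psi_k$ lies in the span of the frame, and $|\Psi_k|\le c|\mu_k|$.

Every point $s$ in the closure of the unfrozen part of $T$ is controllable. Near $s$, with the frame at $z^*(s)$,

$$|P(s)\Psi_k|\le c|\mu_k|+c|z_k-z^*(s)||\Psi_k|.$$

By (2) and (13), on the unfrozen part of a small neighbourhood of $s$,

$$|\Psi_k|\le c\big(|\mu_k|+\lambda_k+\varepsilon_k\beta_k\big).\tag{15}$$

Thus, up to a finite set, $T$ is covered by finitely many intervals, each contained in a chart, on which (15) holds.

Let $\theta$ in (14) approximate the indicator of an interval. With (9) this gives

$$|\mu_k(\tau)-\mu_k(\tau')|\le c|\tau-\tau'|^{1/2}+o(1)\quad\text{for a.a. }\tau,\tau'\in\Delta.$$

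Since $\mu_k$ is bounded in $L^2$, a subsequence converges in $L^\infty(\Delta)$.

The vector $\mu_k$ determines $\Psi_k$ on $\Delta\cap T_d$ and on frozen intervals, and countably many such sets cover $T$. Along a diagonal subsequence, therefore, $\Psi_k\to\Psi$ a.e., $\lambda_k\to\lambda$ and $\nu_k\to\nu$. By (15), $\Psi$ is bounded and the convergence holds in $L^2$. Hence

$$\lambda^2+\|\Psi\|_2^2+|\nu|^2=1.\tag{16}$$

Inequality (14) now passes to the limit in every chart. It shows that $\mu=(\langle\Psi,\xi_i(z^*)\rangle)_i$ has a Lipschitz representative with $|\dot\mu|\le c(\lambda+|\Psi|)$. Where (15) holds, and also in every chart with $d(\cdot)\le d+1$, we obtain

$$|\dot\mu|\le c(\lambda+|\mu|).\tag{17}$$

For $s\notin W$ define $\Psi(s)\in E_{z^*(s)}$ by the value $\mu(s)$ in a chart centred at $z^*(s)$. A field $\xi_i$ of any other chart containing $s$ agrees at $z^*(s)$ with a constant linear combination of the centred frame. Since $\Psi$ is bounded, it follows that in every chart

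$$\mu^i(s)=\langle\Psi(s),\xi_i(z^*(s))\rangle,\qquad|\Psi(s)|\le\operatorname*{ess\,lim\,sup}_{\tau\to s}|\Psi(\tau)|\qquad(s\notin W).\tag{18}$$

In particular, $\Psi$ is locally Lipschitz on $T_d\setminus W$.

For large $l$ the ends of $T$ are not in $W$. The boundary terms in (14) show that $(\Psi(t_1),-\Psi(t_2))$ is the projection of $\lambda\varphi_p+\nu$ onto the tangent space of $S^{d(t_1)}\times S^{d(t_2)}$. Moreover $\nu\in N_{K_*}(p^*)$, and this cone is invariant under addition of normals to that manifold. This gives (4). The vector $\nu$ is tangent to the manifold, because each $\nu_k$ is parallel to a short chord of it.

Finally, $V$ is continuous along strata, so (12) gives $\hat vH(\hat u,t)\le H(t)$ for all $\hat v>0$ and $\hat u\in V(z^*(t))$. This is (5) off $W$.

### Step 7. The adjoint inclusion

Take a chart centred at a point of $T_d\setminus W$. For $(z,u)\in\Gamma^d$ put

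$$Q(z,u,y)=\{q\in E_z:(q,y)\in N_{\Gamma^d}(z,u)\}.$$

This map has closed graph, and its values satisfy $|q|\le c|y|$ because $V$ is Lipschitz along $S^d$.

Let $B_k$ be the part of $\Delta\cap T_d$ where $1/2\le v_k\le2$ and $|\Psi_k|\le\|\Psi\|_\infty+1$. Almost every point of $\Delta\cap T_d$ lies in $B_k$ for all large $k$. For $\tau\in B_k$ define, on $S^d$ near $z_k(\tau)$, the Lipschitz function

$$G(z)=\min_{u\in V(z)}\big\{-H(z,u,\Psi_k(\tau),\lambda_k)+4\varepsilon_k|u-u_k(\tau)|\big\}.$$

By (12), at $z=z_k$ the expression in braces exceeds $G(z_k)=-H_k(u_k)$ by at least $2\varepsilon_k|u-u_k|$. So the minimizer at $z_k$ is unique, and minimizers at $z$ satisfy $|u-u_k|\le c|z-z_k|/\varepsilon_k$.

Fix $a\in\mathbb Q^d$ and put $\xi=\sum a_i\xi_i$. The subdifferential rule for marginal functions and the sum rule [3, Theorem 10.13, Corollary 10.9] bound the upper derivative of $G$ at $z_k$ along $\xi$ by

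$$\ell_k=\max\big\{\langle q-H_z,\xi(z_k)\rangle:\ q\in Q(z_k,u_k,y),\ |y-H_u|\le4\varepsilon_k\big\}.$$

Here $H$ is evaluated at $(z_k,u_k,\Psi_k,\lambda_k)$. The set under the maximum is nonempty and is bounded uniformly in $k$ and $\tau\in B_k$.

Shift $\omega_k$ by $\sigma\theta a$, where $\sigma>0$ and $\theta\ge0$ is supported in $\Delta\cap(t_1,t_2)$. On $B_k$, replace the shifted control by a measurable minimizer for $G(\tilde z)$. We still have $\|\delta w\|_2=O(\sigma)$ for fixed $k$.

On $B_k$, the integrand arising from $\delta I$, $\delta w$ and $\varepsilon_k|\tilde u-u_k|$ in (10) is at most

$$\langle\Psi_k,\dot{\tilde z}-\dot z_k\rangle+v_k\big(G(\tilde z)-G(z_k)\big).$$

Off $B_k$ we use the estimates of Step 5. The flows are smooth on $S^d$, so we may divide by $\sigma$ and apply Fatou's lemma, first as $\sigma\downarrow0$ and then as $k\to\infty$. This gives

$$0\le\int_\Delta\langle\Psi,\xi(z^*)\rangle\dot\theta\,d\tau+\int_{\Delta\cap T_d}\theta\Big(\Big\langle\Psi,\frac d{d\tau}\xi(z^*)\Big\rangle+\ell\Big)d\tau+c\int_{\Delta\setminus T_d}\theta\,d\tau,$$

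where $\ell=\max\{\langle q-H_z,\xi(z^*)\rangle:q\in Q(z^*,u^*,H_u)\}$.

Since $\theta\ge0$ is arbitrary, $\langle\dot\Psi,\xi(z^*)\rangle\le\ell$ a.e. on $\Delta\cap T_d$. Varying $a$ proves (3) off $W$.

### Step 8. Nontriviality at $t_1$

Suppose that $\lambda=0$ and $\Psi(t_1)=0$. The ends of the frozen intervals divide $T$ into finitely many pieces. By (15), (17) and Gronwall's inequality, on each piece $\Psi$ either vanishes a.e. or is essentially bounded away from zero. It vanishes on the first piece.

Let $\Psi$ vanish to the left of a dividing cut $b$. The enlarged frozen interval with end $b$ is a chart containing $b$ in which (17) holds. So $\mu=0$ on both sides of $b$.

If $b$ is interior to $T_d$, or the next piece is frozen, then $\Psi=0$ just after $b$. Otherwise $\Psi=\alpha P(t)\nabla\rho$ there, and (5) gives

$$\alpha\,\frac d{dt}\rho(z^*)=0\quad\text{a.e.}$$

By the definition of a cut, this derivative is nonzero on a set of positive measure in every right neighbourhood of $b$. So $\Psi$ is not bounded away from zero on the next piece, and hence vanishes there.

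It follows that $\Psi=0$ a.e. and $\Psi(t_2)=0$. The tangent vector $\nu$ then has zero projection, so $\nu=0$. This contradicts (16).

### Step 9. Removing the freezing

Let $(\lambda^l,\Psi^l)$ be the multipliers just constructed. Each fixed time lies outside $W$ for all large $l$. Put $n_l(t)=\lambda^l+|\Psi^l(t)|$. By Step 8 we may normalize so that $n_l(t_1)=1$.

Call $t$ and $s$ *equivalent* if $c^{-1}n_l(s)\le n_l(t)\le c\,n_l(s)$ for some $c$ and all large $l$. We show that the equivalence classes are open.

Every $s$ has a fixed small chart $\Delta_s$, centred at $z^*(s)$, which serves for all large $l$. On it, (17) holds with a constant independent of $l$. For $s\notin A$ this follows from (15), and for $s\in A$ from the improved form of (14). So $\lambda^l+|\mu^l(t)|$ is comparable to $n_l(s)$ on $\Delta_s$.

If $s\notin A$, then (15) and (18) show that all points of $\Delta_s$ are equivalent to $s$, with a uniform constant.

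Let $s\in A$ and $d=d(s)$. The points of $\Delta_s\cap T_d$ are equivalent to $s$ by (18). A component of $\Delta_s\cap T_{d+1}$ misses $A$, so its points are equivalent to one another. One of its ends lies in $T_d$, so $\rho\circ z^*$ is not constant on it. It therefore contains a time $t'$ at which $g(z^*,u^*)\ne0$ and (5) holds for all large $l$.

At $t'$ write $\Psi^l=(\Psi^l)^\parallel+\alpha P(t')\nabla\rho$. Then

$$\alpha g=\lambda^lf_0-\langle(\Psi^l)^\parallel,F\rangle ,$$

so $n_l(t')$ is comparable to $\lambda^l+|\mu^l(t')|$. Thus $t'$ is equivalent to $s$.

Since $T$ is connected, all times are equivalent to $t_1$. Hence the functions $\mu^l$ are uniformly bounded and uniformly Lipschitz on each $\Delta_s$. Each $T_d$ is covered by countably many $\Delta_s$ with $s\in T_d$. So a subsequence of $(\lambda^l,\Psi^l)$ converges at every point of $T$ to a pair $(\lambda,\Psi)$ satisfying (6).

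Conditions (4) and (5) pass to the limit directly. On $\Delta_s\cap T_{d(s)}$ the derivatives $\dot\Psi^l$ converge weakly. So (3) passes to the limit by Mazur's lemma and the upper semicontinuity of $Q$.

The functions $\langle\Psi(t),\xi_i(z^*(t))\rangle$ are Lipschitz on $\Delta_s$. If $s$ is controllable, $\Psi$ is bounded there, and (8) follows. If $s$ is simple, then $\Psi^\parallel$ has the same scalar products with the frame and lies in its span. So it is bounded, and (7) follows. Theorem 2 is proved. ∎

### Proof of Theorem 3

Take $W=\emptyset$ and replace $J_k$ by

$$I(\omega)+\|w\|_2^2+M\int_T\sqrt{|w|^2+\varepsilon_k^4}\,d\tau+M\sqrt{\operatorname{dist}^2(p,K_*)+\varepsilon_k^4}.$$

By calmness this functional is at least $I(\omega^*)+\|w\|_2^2$. Its value at $\omega^*$ is $I(\omega^*)+O(\varepsilon_k^2)$. Ekeland's principle gives $\omega_k\to\omega^*$ with $\|w_k\|_2\to0$, and (10) holds with

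$$\lambda_k=1,\qquad\Psi_k=2w_k+\frac{Mw_k}{\sqrt{|w_k|^2+\varepsilon_k^4}},\qquad\nu_k=\frac{M(p_k-\bar p_k)}{\sqrt{|p_k-\bar p_k|^2+\varepsilon_k^4}} .$$

In Steps 3–7, the hypothesis on the junctions was needed only to bound $\Psi_k$ through (15). That bound is now replaced by $|\Psi_k|\le M+2|w_k|$. These steps give (3)–(5) with $\lambda=1$ and $|\Psi|\le M$. They also give the Lipschitz continuity of $\mu$ in every chart, which with (18) implies (8). ∎

## 5. Proof of Theorem 4

The idea is that fast rotation creates, by averaging, an interface that is not subanalytic.

**The data.** Let $T=[-1,1]$, let $\Omega_0$ be the ball of radius $20$ about the origin, and write $x=(y,q)$, $u=(a,b)$, with all four components in $\mathbb R^2$. Put

$$\dot y=a,\qquad\dot q=b,\qquad f_0=\tfrac12|a|^2+\tfrac32(1-|b|^2)_+^2 .$$

Require $|a|\le3$. For $q=|q|(\cos\theta,\sin\theta)\ne0$, require that $b$ have angular component $1$ and radial component

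$$y_2+\sqrt{y_1^2+\cos^2\theta}+\beta\quad\text{for some }\beta\in[0,5].$$

For $q=0$ require only $|b|\le7+2|y|$.

These conditions define a closed semi-algebraic set $C$, with $R=(x,u)$. The map $U$ is locally Lipschitz where $q\ne0$ and discontinuous where $q=0$. So the regular states are exactly those with $q\ne0$. Every stratification in the theorem therefore has $X^4=X^3=\Omega\cap\{q=0\}$.

**The hidden interface.** Let $\gamma(y_1)$ be the mean of $\sqrt{y_1^2+\cos^2\theta}$ over $\theta$, and put $\kappa(y)=y_2+\gamma(y_1)$. The function $\gamma$ is convex and $|\gamma'|<1$. As $y_1\downarrow0$,

$$\gamma''(y_1)=\frac1{2\pi}\int_0^{2\pi}\frac{\cos^2\theta\,d\theta}{(y_1^2+\cos^2\theta)^{3/2}}$$

tends to infinity, but is $O(\ln(1/y_1))$. So $\gamma$ has no Puiseux expansion at $0$. Consequently the curve $\{\kappa=0,\ 0<y_1<1\}$ lies in no tame set of dimension one.

All but finitely many time slices of $X^2$ have dimension at most one. Hence there are $s\in(-1,1)$ and a point $y^0$ on this curve with $(y^0,0,s)\in S^3$.

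Put

$$\Lambda(\theta,y_1)=\int_0^\theta\Big(\sqrt{y_1^2+\cos^2\vartheta}-\gamma(y_1)\Big)d\vartheta,\qquad\varrho=|q|e^{-\Lambda}.$$

The function $\Lambda$ is periodic in $\theta$ and uniformly Lipschitz in $y_1$. While $q\ne0$ we have $\dot\theta=1/|q|$, and so

$$\dot\varrho=e^{-\Lambda}\big(\kappa(y)+\beta\big)+O(\varrho).\tag{19}$$

**The minimizer.** Let $\mathbf n=\nabla\kappa(y^0)/|\nabla\kappa(y^0)|$, and set

$$y^*(t)=\begin{cases}y^0+(t-s)\mathbf n,&t\le s,\\ y^0+2(t-s)\mathbf n,&t\ge s.\end{cases}$$

For $t<s$ we have $c(s-t)\le-\kappa(y^*)\le\sqrt2\,(s-t)$ with some $c>0$. On $[-1,s)$ prescribe $\varrho=\delta(s-t)^2$ and solve $\dot\theta=e^{-\Lambda}/\varrho$. By (19), for small $\delta$ this defines an admissible $q^*$ with $0<\beta<5$. Put $q^*=0$ on $[s,1]$, and fix the endpoints of the resulting arc.

Consider any admissible process with these endpoints. Let $\sigma\in(-1,1)$ be the last time at which $\kappa(y)\le0$. After $\sigma$, (19) gives $\dot\varrho\ge-c\varrho$, so a nonzero $q$ cannot reach zero. Since $q(1)=0$, we have $q=0$ on $[\sigma,1]$. The cost is therefore at least

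$$\mathcal J(y(\sigma),\sigma)=\frac{|y(\sigma)-y^*(-1)|^2}{2(\sigma+1)}+\frac{|y^*(1)-y(\sigma)|^2}{2(1-\sigma)}+\frac32(1-\sigma).$$

The function $\mathcal J$ is jointly convex, and its gradient at $(y^0,s)$ is $(-\mathbf n,0)$. Also $\langle\mathbf n,y(\sigma)-y^0\rangle\le0$ by convexity of $\kappa$. So the cost is at least $\mathcal J(y^0,s)$, which is the cost of our process. Our process is thus a global minimizer.

**The multipliers.** Near $s$, the arc lies in $S^5$ before $s$ and in $S^3$ from $s$ on. Maximization in $a$ gives $\Psi_y=\lambda\dot y^*$ on both sides. Since $\dot y^*$ jumps, continuity of $P(s)\Psi$ forces $\lambda=0$ and $\Psi_y=0$. After $s$, the relations $\Psi\in E_{z^*}$ and $H=0$ then give $\Psi=0$.

Before $s$, let $e_r,e_\theta$ be the radial and angular unit vectors. Maximization in $\beta$ gives $\langle\Psi_q,e_r\rangle=0$. The constraint is invariant under dilations of $q$, and $H_z=0$, so (3) gives $\langle\dot\Psi_q,e_r\rangle=0$. Differentiating the first identity yields $\langle\Psi_q,e_\theta\rangle/|q|=0$. Hence $\Psi_q=0$, and $H=0$ gives $\Psi=0$. ∎

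## 6. Concluding remarks

1. Maximum principles under weakened regularity or other constraint qualifications appear in [1, 2, 7–10]. They allow less structured data than we do, and their adjoint functions are absolutely continuous. Theorem 2 assumes subanalytic data and imposes no qualification on $R$ and $C$. Equality constraints of deficient rank and pure state constraints are included.

2. Irregular mixed inequality constraints are the subject of the Dubovitskii–Milyutin theory [11, 12]. Its multipliers involve measures or charges, with adjoint functions of bounded variation, and they may degenerate. Non-degeneracy conditions for a single inequality are given in [13]. The Example in Section 2 shows that Theorem 2 produces multipliers outside this class. Sussmann [14] treats some non-Lipschitz dynamics by a different method, based on generalized differentials.

3. Maximization over tangent controls and tangential jump conditions go back to Gamkrelidze [15, Chapter VI]. Stratified control problems were introduced in [16]. The maximum principle for regional problems in [17] assumes locally finitely many switchings. Here the set of junction times is unrestricted, and the data need not be Lipschitz up to the interfaces.

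4. Lipschitz stratifications are due to Mostowski [18], and in the subanalytic case to Parusiński [4]. Generic Lipschitz continuity of semi-algebraic set-valued maps, which corresponds to the top stratum in Theorem 1, is due to Daniilidis and Pang [19]. The change of time $dt=v\,d\tau$ is the device of Dubovitskii and Milyutin. Semi-algebraic geometry is used in [1] to verify Condition P.

5. The set $V$ in (5) cannot be replaced by $U$, even if normal components are added to $\Psi$. Consider maximizing $x_1(t_2)$ subject to $\dot x=u$, $x(t_1)=0$, $x_2=0$ and $u\in\{(1,0),(2,1),(2,-1)\}$. With $\psi_1=\lambda$, a maximum over all three controls at $(1,0)$ forces $\lambda=0$ and $\psi=0$.

6. Unlike [11, 12], we assert no sign condition on normal jumps. Also, simplicity refers to an adapted stratification, which may be finer than the one suggested by the constraint. A tangency confined to a proper subset of an interface, as at a touch point of a second order state constraint, usually falls in a lower stratum. Such a junction is covered here only under controllability or calmness.

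7. Regularity of the arc in [1, Theorem 1] has to be understood at every time, since one irregular instant can matter. Minimize $\int_{-1}^1u\,dt$ subject to $\dot x=-u^2$, $x(-1)=0$, $x^2\le t^2$ and $|u|\le1/2$. The optimal control is $0$ for $t<0$ and $-1/2$ for $t>0$, and the arc is uniformly regular for $t\ne0$. An absolutely continuous adjoint function vanishes identically, and the maximum condition on $[-1,0]$ then gives $\lambda=0$.
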